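# One-class Property of the Energy OPE Loss: a Short Proof by a Single Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any minimizer of the energy-based one-class loss of $(1+\varepsilon)$-class classification is a strictly increasing function of the density of normal data. We prove this theorem of Borisyak et al. by comparing the minimizer with one explicit function, using only the inequality $\log t\le t-1$. The proof takes a few lines and also gives a formula for the increasing function.

## 1. Introduction

An anomaly detector assigns a score to each observation and raises an alarm when the score is low. If only normal data are available, it is natural to ask that the score order observations as their density does. Thresholding the score then selects a level set of the density.

Borisyak et al. (2019) introduced a family of losses for this task, called *one plus epsilon* (OPE). Its energy-based member combines the logistic loss on normal data with the logarithm of a partition function. Their Theorem 1 states that a minimizer of this loss has the desired ordering and tends to $-\infty$ as the density tends to zero.

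The partition function couples the values of the score at different points. The original proof handles this by moving mass between two small balls while holding the partition function fixed. This takes two lemmas and a series of local estimates.

**Contribution** &emsp; We replace that construction by one explicit competitor, the average of two functions. Comparing its loss with that of the minimizer gives a quadratic identity between the minimizer's odds and the density, and both claims of the theorem are read off from it. The argument needs no auxiliary lemmas, small parameters, differentiation or case distinctions.

**Notation** &emsp; Let $\mathcal X$ be a Banach space and $P$ a continuous probability density with open support $\Omega$. All integrals are over $\Omega$, with respect to the Borel measure $dx$ for which $P$ is a density. As for Lebesgue measure on $\mathbb R^N$, nonempty open subsets of $\Omega$ have positive measure. For $\varepsilon<1$ and a continuous $g:\Omega\to\mathbb R$, the energy-based one-class loss is

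$$
\mathcal L^E_1(g)=\frac12\left[\int P\log\left(1+e^{-g}\right)dx+(1-\varepsilon)\log Z(g)\right];\qquad Z(g)=\int e^{g}\,dx. \tag{1}
$$

A *minimizer* is a continuous function whose loss is finite and does not exceed that of any other continuous function. Appendix A matches these conventions to the original statement.

## 2. Midpoint method

Consider a score $g$ with finite loss, and its odds $u=e^g$. We would like to lower the loss by replacing $u$ with another positive function $v$.

### 2.1 Bounding the change in the loss

Both terms of Equation 1 contain a logarithm. The change in each can therefore be bounded by $\log t\le t-1$, written as

$$
\log a-\log b\le\frac{a-b}{b},\qquad a,b>0. \tag{2}
$$

As computed in Appendix B, the sum of the two bounds factorizes:

$$
c\int\frac{(v-u)(v-w)}{v}\,dx;\qquad\text{where}\quad c=\frac{1-\varepsilon}{Z(g)},\quad w=\frac{P}{c\,(1+u)}.
$$

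### 2.2 One-class solution

The integrand is negative wherever $v$ lies strictly between $u$ and $w$. This suggests the choice $v=(u+w)/2$, and leads to the theorem of Borisyak et al. (2019) in the following explicit form.

**Theorem 1** *Let $P$ be a continuous probability density on a Banach space, with open support $\Omega$. Suppose that a continuous function $g^*:\Omega\to\mathbb R$ minimizes $\mathcal L^E_1$, and put $c=(1-\varepsilon)/Z(g^*)$. Then*

$$
P(x)=c\,e^{g^*(x)}\left(1+e^{g^*(x)}\right)\qquad\text{for every }x\in\Omega. \tag{3}
$$

*Consequently $g^*(x)=s(P(x))$, where*

$$
s(y)=\log\frac{\sqrt{1+4y/c}-1}{2},\qquad y>0. \tag{4}
$$

*The function $s$ is strictly increasing, and $\lim_{y\to0^+}s(y)=-\infty$.* ∎

Informally, moving halfway from $u$ to $w$ always lowers the loss, unless there is no distance to cover. A minimizer must therefore have $u=w$, which is Equation 3. Appendix B contains the complete proof.

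## 3. Relation to other methods

The only earlier proof known to us is that of Borisyak et al. (2019), and we compare with Appendix B of their arXiv text. Their Lemma 1 starts from two points that $g$ orders incorrectly, subtracts a bump near one and adds a translated bump near the other. The two heights are tied by an implicit equation that preserves $Z$, and the sign of the change in loss is obtained through a double limit. Their Lemma 2 reuses the construction for the behaviour of $s$ at zero.

None of these steps is needed here. Equation 3 also shows that points of equal density receive equal scores, a case that their starting pair, with $P(x_1)<P(x_2)$, does not address. Since nothing is translated, $dx$ need not be translation invariant. This matters in infinite dimensions, where there is no Lebesgue measure.

Recovering a density or its level sets from a classification-type loss is an established idea (Steinwart et al., 2005; Menon and Williamson, 2018). For losses that are a single integral, Pihlaja et al. (2010) locate the optimum by a functional derivative. Equation 3 is likewise the Euler–Lagrange equation of $\mathcal L^E_1$, and it can be obtained by that standard method. Doing so rigorously involves a family of perturbations, differentiation under both integral signs, and a test-function argument. The midpoint comparison replaces these with one algebraic identity.

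Inequality 2 is a classical tool, familiar from the proof of Gibbs' inequality. Using it to construct an explicit improvement of an objective is the majorize–minimize idea, which we borrow from work such as Hunter (2004). Barthelmé and Chopin (2015) and Senetaire et al. (2025) use the same linearization of $\log Z$ for likelihoods of unnormalized models. With only that term linearized, one would still have to solve a scalar minimization problem at each point, prove uniqueness of its solution, and check that these solutions form an admissible function. What we add is the observation that bounding the logistic term in the same way makes the total factorize, so that nothing has to be minimized.

## 4. Conclusion

The one-class property of the energy OPE loss follows from one elementary inequality and one competitor. The resulting identity $P=c\,e^{g^*}(1+e^{g^*})$ gives strict monotonicity and the limit at zero density together. It also determines the link between score and density up to the single constant $c$.

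## Appendix A.

This appendix checks that Theorem 1 has the full strength of the original statement.

- **Measure.** The original leaves $dx$ unspecified. Positivity on nonempty open subsets of $\Omega$ is automatic for Lebesgue measure, and for any measure if $\Omega$ is the support of the distribution $P\,dx$. It cannot be dropped, since $g^*$ could be altered on an open null set without changing the loss.

- **Support.** We do not assume that $P>0$ on $\Omega$; this follows from Equation 3. So the support may also be read as $\{P>0\}$ or as its closure.

- **Finite loss.** A minimum is understood to be finite, as it must be in the original proof, which takes differences of both terms of the loss.

- **Range of $\varepsilon$.** For $\varepsilon\ge1$ there is no minimizer. Replacing $g$ by $g+1$ strictly lowers the first term of Equation 1 and does not raise the second.

- **Regularizer.** The original definition is printed as $L^E(g)=\log Z=\int_\Omega\exp(g)\,dx$, and the surrounding derivation shows that $\log Z$ is intended. Our proof also covers the reading $L^E=Z$: take $c=1-\varepsilon$ and delete the logarithms in Inequality 6, which becomes an equality.

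- **Domain of $s$.** The original writes $s:\mathbb R\to\mathbb R$. If $m=\inf_\Omega P>0$, such a function is obtained by using Equation 4 on $[m,\infty)$ and continuing it to the left with slope one. If $m=0$, the domain has to be read as $(0,\infty)$, because an increasing real function on all of $\mathbb R$ cannot tend to $-\infty$ at $0$.

## Appendix B.

**Proof of Theorem 1.** Put

$$
u=e^{g^*},\qquad c=\frac{1-\varepsilon}{\int u\,dx}>0,\qquad w=\frac{P}{c\,(1+u)},\qquad v=\frac{u+w}{2}.
$$

The function $v$ is continuous and positive, and it is integrable because $w\le P/c$. Applying Inequality 2 to each term of the loss gives

$$
P\log\left(1+\frac1v\right)-P\log\left(1+\frac1u\right)\;\le\;P\,\frac{u-v}{v\,(1+u)}\;=\;c\,\frac wv\,(u-v); \tag{5}
$$

$$
(1-\varepsilon)\left[\log\int v\,dx-\log\int u\,dx\right]\;\le\;c\int(v-u)\,dx. \tag{6}
$$

Since $0\le w/v\le2$, the right side of Inequality 5 is integrable, so $\log v$ has finite loss. Integrate Inequality 5, add Inequality 6, and use the minimality of $g^*$:

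$$
0\;\le\;2\left[\mathcal L^E_1(\log v)-\mathcal L^E_1(g^*)\right]\;\le\;c\int\frac{(v-u)(v-w)}{v}\,dx\;=\;-c\int\frac{(u-w)^2}{4v}\,dx.
$$

Hence the open set $\{u\ne w\}$ has measure zero, and so it is empty. Thus $P=c\,u(1+u)$ throughout $\Omega$, which is Equation 3. Solving this quadratic for $u>0$ gives $g^*=s(P)$, with $s$ as in Equation 4. That formula is strictly increasing in $y$ and tends to $-\infty$ as $y\to0^+$. ∎
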